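# Approximating buy at bulk with node costs within (1+o(1)) ln k

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Multicommodity Buy at Bulk* (MBB) problem with node costs, $k$ demand pairs are routed in an undirected graph, and each node charges its own monotone subadditive function of the flow through it. Kortsarz and Nutov obtained ratio $O(\log^3 n)$ for $n$-node graphs and polynomial demands. Gholami and Hajiaghayi recently obtained $O(\log k)$ for arbitrary demands. For every fixed $\delta>0$, ratio $(1-\delta)\ln k$ is NP-hard.

We close the remaining constant-factor gap with a deterministic polynomial time $(1+o(1))\ln k$-approximation algorithm for arbitrary demands. If the nodes of nonzero cost have degree at most $\Delta$, its ratio is $\ln\min\{k,\Delta\}+o(\log k)$. The same bound holds for *Multicommodity Cost-Distance*. It also bounds the cost in a bicriteria approximation for length-bounded Steiner forest and shallow-light Steiner tree with node costs, where the length bounds are exceeded by a factor $o(\log k)$.

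**Key-words:** Buy at bulk, Cost-distance, Node costs, Approximation threshold.

## 1 Introduction

When the equipment of a network sits at its nodes, one expensive node can serve many connections. Choosing such nodes is a set cover problem, so even basic connectivity problems lose a factor of about $\ln k$. Buy at bulk problems add a second difficulty: traffic pays for the distance it travels, so sharing must be balanced against detours. We show that this second difficulty affects only the lower order term of the approximation ratio.

### 1.1 Problems considered

Graphs are undirected, numbers are nonnegative rationals given in binary, and $\log$ has base 2. For a subgraph $H$, let $c(H)$ be the total cost of its nodes, and let $\ell_H(s,t)$ be the least length of an $st$-path in $H$.

**Multicommodity Buy at Bulk (MBB)**
*Instance:* A graph $G$, pairs $\{s_i,t_i\}$ with demands $d_i>0$ for $i=1,\dots,k$, and non-decreasing subadditive node functions $c_v$ with $c_v(0)=0$, given by value oracles.
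*Objective:* Choose an $s_it_i$-path for each $i$ minimizing $\sum_v c_v(f_v)$, where $f_v$ is the total demand routed through $v$.

**Multicommodity Cost-Distance (MCD)**
*Instance:* A graph $G$ with node costs $c$ and node lengths $\ell$, and $k$ pairs with demands as above.
*Objective:* Find a subgraph $H$ minimizing $c(H)+\mathrm{len}(H)$, where $\mathrm{len}(H)=\sum_i d_i\,\ell_H(s_i,t_i)$.

**Length-Bounded Steiner Forest (LBSF)**
*Instance:* A graph $G$ with node costs and lengths, and $k$ pairs with bounds $L_i\ge \ell_G(s_i,t_i)$.
*Objective:* Find a cheapest subgraph $H$ with $\ell_H(s_i,t_i)\le L_i$ for all $i$.

Throughout, $\Delta\ge2$ bounds the degree of every node whose cost, or cost function, is not zero. Edge costs can be included by subdividing edges.

### 1.2 Relations between the problems

The usual linearization of subadditive functions [5, 9] reduces MBB to MCD at a constant factor loss. We cannot afford such a loss, so we use a version that confines it to the length part.

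**Proposition 1.1** *Suppose that for MCD instances with $k$ pairs and degree bound $\Delta+1$ one can find in polynomial time a subgraph $H$ with*
$$c(H)+\mathrm{len}(H)\le\alpha\, c(H^*)+\beta\,\mathrm{len}(H^*)\quad\text{for every feasible }H^*.$$
*Then MBB with $k$ pairs and degree bound $\Delta$ admits ratio $\alpha+2\beta$.*

**Proof:** Call a node of zero cost and length *free*. Subdivide each edge by a free node. Replace each original node $v$ by a free port and by copies $(v,y)$, one for each power of two $y\in(\min_i d_i/2,\sum_i d_i]$. The copy $(v,y)$ has cost $c_v(y)$ and length $c_v(y)/y$. It is adjacent to the port and to the nodes subdividing the edges at $v$. Place the pairs at the ports.

If an optimal routing has load $f>0$ at $v$, select the copy with $y\le f<2y$. This gives $H^*$ with $c(H^*)\le\mathsf{opt}$ and $\mathrm{len}(H^*)\le2\,\mathsf{opt}$. Conversely, $c_v(f)\le c_v(y)+f\,c_v(y)/y$ for all $f$. By subadditivity, the shortest paths of any feasible $H$ therefore project to a routing of cost at most $c(H)+\mathrm{len}(H)$. □

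The *Shallow-Light Steiner Tree* (SLST) problem asks for a cheapest tree of diameter at most $L$ on $k+1$ given terminals. Pairing one terminal with all the others reduces it to LBSF, with a loss of 2 in the diameter only.

### 1.3 Related work

With zero lengths, MCD is node-weighted Steiner forest. Klein and Ravi [15] gave a logarithmic ratio for it using spiders, and Guha and Khuller [14] obtained about $1.35\ln k$ for the tree case. The reduction from set cover in [15], together with [11], makes ratio $(1-\delta)\ln k$ NP-hard for every fixed $\delta>0$.

Charikar and Karagiozova [8] gave the first nontrivial ratio for MBB with edge costs. Chekuri, Hajiaghayi, Kortsarz and Salavatipour [9] obtained $O(\log^4k)$, also for node costs. Kortsarz and Nutov [16, Theorem 1.3] proved $O(\log^3n)$ for polynomial demands, and also gave an $(O(\log^2n),O(\log n))$ bicriteria algorithm for SLST. For edge costs, see [10] for LP rounding and [4] for hardness.

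The closest work is by Gholami and Hajiaghayi [13]. They round the natural flow LP with a loss of $O(\log k)$ in the cost and in the length of each pair. This gives ratio $O(\log k)$ for MBB and an $(O(\log k),O(\log k))$ algorithm for LBSF. They also show that this LP has integrality gap $\Omega(\log k)$ already for edge costs.

### 1.4 Our results

**Theorem 1.2** *MBB and MCD with node costs and arbitrary demands admit a deterministic polynomial time algorithm with ratio*
$$\ln\min\{k,\Delta\}+o(\log k)\ \le\ (1+o(1))\ln k .$$

Thus, unless P = NP, the approximation threshold of both problems is $(1\pm o(1))\ln k$. More generally, for fixed $0<\alpha\le1$, the threshold on instances with $\Delta\le k^\alpha$ is $(\alpha\pm o(1))\ln k$. The lower bound follows by padding the set cover instances with pairs that are free to connect.

**Theorem 1.3** *For LBSF with node costs, one can compute in deterministic polynomial time a subgraph $H$ with $c(H)\le(\ln\min\{k,\Delta\}+o(\log k))\cdot\mathsf{opt}$ and $\ell_H(s_i,t_i)\le o(\log k)\cdot L_i$ for all $i$. The same bounds hold for the cost and the diameter in SLST.*

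The $o(\log k)$ terms depend on $k$ only. Our proof gives $O(\log k/(\log\log\log\log k)^{1/15})$, so the improvement is an asymptotic one. The guarantees are relative to the integral optimum.

The algorithm pays the leading term in a single set cover computation (Section 3.2). Everything after that must lose only $o(\log k)$, although the flow LP has a logarithmic gap even without set cover structure. We achieve this by greedily buying structures with few terminals that serve many cost scales at once.

Several ingredients are known. Packing balls at geometric scales goes back to online Steiner algorithms [6]. In [13], centers are chosen at each cost scale in order of length, one global set cover pays for expensive nodes, and terminals are routed through their sequences of centers. Our Lemma 3.1 is a variant of that construction with leading constant 1. We also use color coding [2, 17], the Dreyfus–Wagner recursion [12], density greedy algorithms [15, 7], greedy spanners [3], Thorup–Zwick bunches [18], and the domination of high degree nodes [1].

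## 2 Improved algorithm for MBB

Here we reduce both theorems to one statement about length bounds. We may assume that $k$ exceeds any given absolute constant, as otherwise the pairs can be routed separately. Put
$$\mu=\min\{k,\Delta\},\qquad \eta=1/\lfloor(\log\log\log\log k)^{1/15}\rfloor,\qquad \varepsilon=\eta^3 .$$
All constants hidden in $O(\cdot)$ are absolute.

### 2.1 Length bounds and certificates

Attach a free port to each node that belongs to a pair, and move the ends of the pairs to $2k$ distinct free leaves at these ports. These leaves are the *terminals*. Nodes of positive cost now have degree at most $\Delta+1$. Move the lengths to the edges by setting $\ell(uv)=(\ell(u)+\ell(v))/2$, which preserves the lengths of paths between terminals. From now on, $n$ is the number of nodes of this graph.

Given bounds $L_i$, pair $i$ is *good* for a subgraph $H^*$ if $\ell_{H^*}(s_i,t_i)\le L_i$, and *bad* otherwise.

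**Definition 2.1** *A* certificate *for a budget $B$ is a probability distribution on the pairs such that, for every subgraph $H^*$ with $c(H^*)\le B$, the pairs that are bad for $H^*$ have probability at least $1/2$.*

**Theorem 2.1** *Let bounds $L_i$ and a budget $B>0$ satisfy the following conditions.*

*(i) All node costs are at most $B$. They and $B$ are integer multiples of a given unit, which is at least $B/\mathrm{poly}(n)$.*

*(ii) There is $x\ge0$ with $\sum_v c(v)x_v\le B$ such that every pair $i$ has a distribution on $s_it_i$-paths of length at most $L_i$ that uses each node $v$ with probability at most $x_v$.*

*Then in deterministic polynomial time one can find either a certificate, or a subgraph $H$ with*
$$c(H)\le(\ln\mu+O(\varepsilon\log k))B\quad\text{and}\quad \ell_H(s_i,t_i)=O(\varepsilon\log k)L_i\ \text{ for all } i.$$

### 2.2 The LP used

Consider an MCD instance. Let $H^*$ minimize $c(H^*)+\eta\,\mathrm{len}(H^*)$, and let $B^*$ be this minimum. Shortest path computations for the single pairs determine $B^*$ within a factor $k$, and they solve the instance if $B^*=0$. So by trying polynomially many values, and keeping the best output, we may assume that we know $B_0\in[B^*,(1+\eta)B^*]$.

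Delete the nodes of cost above $B_0$, and round all costs up to multiples of $\eta B_0/n$. This adds at most $\eta B_0$ to any subgraph. Let $B$ be the least multiple of this unit that is at least $(1+\eta)B_0/(1-\eta)$. Then $c(H^*)\le B=(1+O(\eta))B^*$.

Let $\Pi_i$ be the set of $s_it_i$-paths. We solve the following LP through its compact flow formulation:
$$\begin{array}{lll}
\min&\sum_v c(v)x_v+\eta\sum_i d_i\sum_{P\in\Pi_i}\ell(P)f_P\\
\text{s.t.}&\sum_{P\in\Pi_i}f_P=1&\text{for all } i\\
&\sum_{P\in\Pi_i:\,v\in P}f_P\le x_v&\text{for all } i,v\\
&x,f\ge0 .
\end{array}$$
Its value is at most $(1-\eta)B$; otherwise we discard the guess. Set $L_i=\eta^{-1}\sum_{P\in\Pi_i}\ell(P)f_P$, so that $\sum_i d_iL_i\le B/\eta^2$. By Markov's inequality, the paths in $\Pi_i$ of length at most $L_i$ carry at least $1-\eta$ flow. Hence $x/(1-\eta)$ satisfies (ii), and it still does if the bounds are raised.

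### 2.3 Proof of Theorems 1.2 and 1.3

Run the algorithm of Theorem 2.1. Whenever it returns a certificate $\pi$, raise each $L_i$ by $\pi_iB/(kd_i)$ and restart it from scratch. Consider
$$\Phi=\sum_i\min\{d_iL_i,\ d_i\,\ell_{H^*}(s_i,t_i)+B/k\}.$$
The increase for a bad pair counts fully in $\Phi$, so each certificate raises $\Phi$ by at least $B/(2k)$. Since $\Phi\le\mathrm{len}(H^*)+B\le2B/\eta$, there are at most $4k/\eta$ certificates. A guess that produces more is discarded.

At the end $\sum_i d_iL_i\le B/\eta^2+4B/\eta$, and so $\mathrm{len}(H)=O(\eta\log k)B$. In terms of the original costs, every feasible $H'$ therefore satisfies
$$c(H)+\mathrm{len}(H)\le(\ln\mu+O(\eta\log k))B^*\le(\ln\mu+O(\eta\log k))\,c(H')+O(\eta\log k)\,\mathrm{len}(H').$$
Together with Proposition 1.1, this proves Theorem 1.2.

For Theorem 1.3, the case $\mathsf{opt}=0$ is trivial. Otherwise guess $B_0\in[\mathsf{opt},(1+\eta)\mathsf{opt}]$ and round in the same way. An optimal solution shows that (ii) holds and that no certificate exists. Over all guesses, we discard the runs that fail and return the cheapest output that meets the length guarantee. □

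## 3 Cells and hubs

Sections 3–5 prove Theorem 2.1. The algorithm *buys* nodes, starting with the terminals, and $H$ is the subgraph induced by the nodes bought so far. The *residual cost* of a walk is the cost of its unbought nodes. The algorithm stops as soon as it finds a certificate. We write $H^*$ for an arbitrary subgraph of cost at most $B$; it appears only in the analysis.

### 3.1 Scales

Let $\theta_j=2^jB/k$ for every integer $j$. The *direct path* of pair $i$ is a cheapest $s_it_i$-path of length at most $L_i$. By (i), such constrained paths can be computed by dynamic programming over costs. By (ii), each direct path costs at most $B$.

Buy the direct paths of cost below $\theta_0$, paying at most $B$, and discard their pairs. A remaining pair has *level* $\lambda\in[0,\log k]$ if its direct path has cost in $[\theta_\lambda,\theta_{\lambda+1})$, and its *weight* is then $r_i=\theta_\lambda$. A terminal $s$ inherits from its pair the level, the numbers $L_s$ and $r_s$, and the property of being good. Let $T_j$ be the set of terminals of level at least $j$.

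Order the pairs and the terminals by non-decreasing $L$. The word *first* refers to this order.

### 3.2 Buying the expensive nodes

**Lemma 3.1** *At cost at most $(\ln\mu+1)B$, we can partition each $T_j$ into $n_j$ classes, called* $j$-cells, *so that:*

*(a) any $s,s'$ in one $j$-cell are joined by a known walk of length at most $6\max\{L_s,L_{s'}\}$ and residual cost at most $6\theta_j$;*

*(b) $\sum_j\theta_jn_j=O(B\log k)$.*

**Proof:** For $j\le0$ use singletons. They contribute at most $4B$ to (b). For $1\le j\le\log k$ and $s\in T_j$, consider the paths from $s$ of length at most $L_s$, and define:

- $\mathrm{In}_j(s)$, the set of last nodes of such paths of cost below $\theta_j$;
- $\mathrm{Out}_j(s)$, the set of nodes $v$ with $c(v)\ge\theta_j/2$ that end such a path whose other nodes cost less than $\theta_j$ in total.

Scan $T_j$ in order and select a maximal subset $N_j$ whose sets $\mathrm{In}_j(s)$ are pairwise disjoint. Form a covering instance with an element $(j,s)$ of weight $\theta_j$ for each $s\in N_j$. A node $v$ covers $(j,s)$ if $v\in\mathrm{Out}_j(s)$.

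Every path in the distribution that (ii) gives for $s\in T_j$ costs at least $\theta_j$. Follow it from $s$ to the node where its cost reaches $\theta_j$. Either this node is in $\mathrm{Out}_j(s)$, or the preceding nodes, which lie in $\mathrm{In}_j(s)$, cost more than $\theta_j/2$. Hence
$$\theta_j\le\theta_j\sum_{v\in\mathrm{Out}_j(s)}x_v+2\sum_{v\in\mathrm{In}_j(s)}c(v)x_v .$$
Let $W$ be the weight of the uncovered elements, and let $W_v$ be the part of it that $v$ covers. Summing over these elements, and using disjointness at each scale, gives
$$E:=W-2B\log k\le\sum_v x_vW_v. \tag{1}$$

While $E>B\log k$, buy a node maximizing $W_v/c(v)$. By (1), it satisfies $c(v)\le B\,W_v/E$. So a step other than the last, which lowers $E$ to $E'$, costs at most $B\ln(E/E')$. The last step costs at most $B$.

A node of $\mathrm{Out}_j(s)$ has a neighbor in $\mathrm{In}_j(s)$. Thus $v$ covers at most $\min\{\Delta+1,2k\}\le2\mu$ elements of each scale, and only at scales with $\theta_j\le2c(v)$. So $W_v\le8\mu c(v)$, and by (1), $E\le8\mu B$ initially. As $\log k\ge8$, the total cost is at most $(\ln\mu+1)B$.

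For $s\in T_j$, choose $s'\in N_j$ with $L_{s'}\le L_s$ such that $\mathrm{In}_j(s')$ meets $\mathrm{In}_j(s)$. The center of $s$ is a bought node covering $(j,s')$ if there is one, and $s'$ otherwise. The terminal $s$ reaches its center with length at most $3L_s$ and residual cost at most $3\theta_j$. Group the terminals by their centers; this gives (a).

In (b), the uncovered elements contribute at most $3B\log k$, and each bought node $v$ contributes at most $4c(v)$. □

### 3.3 Clusters of low density

Let $m=\lfloor\log k\rfloor$. Let $U$ be a nonempty set of terminals with weights $w(s)$ that are positive, polynomially bounded, integer multiples of some $w_0$. Let $F>0$ be a *fee*.

**Definition 3.1** *A* cluster *consists of a connected subgraph $Q$, a root $v\in Q$, and a nonempty set $X\subseteq U$ with $\ell_Q(s,v)\le12L_s$ for all $s\in X$. Its* density *is $(c(Q)+F)/w(X)$. It is a* bush *if $Q$ is a tree, $c(Q)\le B$, and each component of $Q-v$ contains at most $m$ terminals of $X$.*

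**Lemma 3.2** *In polynomial time we can find a cluster whose density is at most twice that of every bush.*

**Proof:** A *branch* at $v$ is a cluster with root $v$ and $|X|\le m$. Its *ratio* is $c(Q-v)/w(X)$. We first show how to find a branch whose ratio is at most that of every branch at $v$ that is a tree of cost at most $B$.

By [2, 17], one can construct in time $2^{O(m)}\mathrm{poly}(n)$ a family of $m$-colorings of $U$ such that each set of at most $m$ terminals gets distinct colors under some member. Fix a coloring. Consider rooted trees mapped into $G$, with repetitions allowed, that have marked terminals of distinct colors. Index them by the root, the set of colors, the marked weight, and the non-root cost, which is counted with multiplicity and is at most $B$. For each index store the largest value found of $\min_s(12L_s-\mathrm{depth}(s))$, where the minimum is over marked terminals and depth is measured by $\ell$.

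The table is built from single terminals by two operations: joining two trees with the same root and disjoint colors, and adding a new root along an edge. After $2n$ rounds it accounts for all subtrees of $G$ with marked leaves. The entries with nonnegative value give branches. Since $m\le\log k$, the time is polynomial.

Now for each $v$, repeatedly take such a branch on the terminals not yet taken. Return the union of a prefix that has least density, over all $v$ and all prefixes.

Compare with a bush that has root $v$, weight $\omega$ and non-root cost $\beta$. While the weight taken is below $\omega/2$, the bush contains a branch of ratio at most $2\beta/\omega$ on untaken terminals. So the shortest prefix of weight at least $\omega/2$ has density at most $2(c(v)+F+\beta)/\omega$. □

Let $\mathrm{Ball}(s,\rho)$ be the set of nodes within distance $\rho$ of $s$ in $H^*$. A terminal $s\in H^*$ is *$F$-large* if $c(\mathrm{Ball}(s,6L_s))\ge F$. Note that a good terminal with $r_s\ge F$ is $F$-large.

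**Lemma 3.3** *If $U^*\subseteq U$ is a nonempty set of $F$-large terminals, then there is a bush of density at most $2B/w(U^*)+F/(mw_0)$.*

**Proof:** Scan $U^*$ in order and select a maximal set of terminals whose balls $\mathrm{Ball}(s,6L_s)$ are disjoint. At most $B/F$ are selected, and each $s\in U^*$ is within distance $12L_s$ of one of them. Take a shortest path forest in $H^*$ rooted at the selected terminals.

In each tree, repeatedly cut off the subtree of a deepest node that still has at least $m$ terminals of $U^*$ in its subtree. Together with the leftovers, this gives at most $B/F+|U^*|/m$ node-disjoint bushes that cover $U^*$. Their costs and fees sum to at most $2B+Fw(U^*)/(mw_0)$. The lemma follows by averaging. □

### 3.4 Hubs

The next lemma provides as few destinations as there are cells at scale $J$, yet each terminal can reach one at the price of the smaller scale $J-g$.

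**Lemma 3.4** *Let $0\le J\le\log k$ and $1\le g\le13\log\log k$ be integers. Either we find a certificate, or at cost*
$$O\Big(\sqrt g\,B+2^{-\sqrt g}\sum_{j=J-g}^{J}\theta_jn_j\Big)$$
*we obtain a map $h_{J,g}:T_J\to T_J$ with at most $n_J$ values, called* hubs. *Each $s\in T_J$ is joined to $h_{J,g}(s)$ by a known walk, its* link, *of length $O(\sqrt g)L_s$ and residual cost at most $6\theta_{J-g}$. For $J=0$ the map is the identity.*

**Proof:** The identity works for $J=0$, so let $J>0$. For $j\le J$ and $s\in T_J$, let $\mathrm{rep}_j(s)$ be the first terminal of $T_J$ in the $j$-cell of $s$. Let $R_j$ be the set of these representatives, so $|R_j|\le n_j$.

Put $a=\lceil\sqrt g\rceil$, and split $[J-g,J]$ into $O(1)$ consecutive windows of width at most $\frac12\log\log k$. For each window $[j,j']$ we will join every $s\in R_j$ in $H$ to some $s'\in R_{j'}$ with $L_{s'}\le L_s$, by a path of length $O(a)L_s$. This suffices: the link of $s$ is the walk to $\mathrm{rep}_{J-g}(s)$ from Lemma 3.1, followed by these paths.

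Choose $j=j_0<\dots<j_q=j'$ with $q\le a$ and with gaps at most $a$. Let $U=\bigcup_{i<q}R_{j_i}$, and set
$$w(s)=\sum_{i<q:\ s\in R_{j_i}}\theta_{j_{i+1}},\qquad w_0=\theta_j,\qquad F=\theta_{j'} .$$
The initial weight $W=w(U)$ is at most $2^a\sum_i\theta_{j_i}n_{j_i}$. Also $2F/(mw_0)\le2\sqrt{\log k}/m\le4^{-a}$, since $k$ is large.

While $w(U)>4^{-a}W$, apply Lemma 3.2. If the cluster found has density at most $8B/w(U)+4^{-a}$, buy it and remove its set $X$ from $U$. By Lemma 3.3, this happens whenever the good terminals of some $H^*$ carry at least half of $w(U)$. So if it does not happen, the weights on $U$, normalized and assigned to their pairs, form a certificate.

The sum of $w(X)/w(U)$ over all steps is at most $1+\ln4^a$. Hence the costs and fees of the bought clusters total $O(aB)+4^{-a}W$.

Now buy two kinds of walks from Lemma 3.1.

- For each $s$ left in $U$ and each $i<q$ with $s\in R_{j_i}$, join $s$ to $\mathrm{rep}_{j_{i+1}}(s)$. These walks cost at most $6\cdot4^{-a}W$ in total.
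- For each cluster, join the first terminal $s^\circ$ of its set $X$ to $\mathrm{rep}_{j'}(s^\circ)$. This costs at most $6F$ per cluster.

The total cost is as claimed. From $s\in R_j$, follow at most $q$ walks of the first kind, until scale $j'$ or a terminal of a cluster is reached. In the latter case continue through the root to $s^\circ$, and then to $\mathrm{rep}_{j'}(s^\circ)$. The bounds $L$ never increase along this sequence of terminals, so the length is $O(a)L_s$. □

## 4 Connecting terminals to their hubs

### 4.1 Two known tools

**Lemma 4.1 ([3])** *Let $1\le\gamma\le\log k$, and let a multigraph on $N\le4k$ nodes have labels $L_e$ on its edges. We can select at most $2^{\gamma+1}N$ edges so that the ends of every edge $e$ are joined by $O((\log k)/\gamma)$ selected edges, each with label at most $L_e$.*

**Proof:** Let $\sigma=\lceil\log(4k)/\gamma\rceil$. Scan the edges by non-decreasing label, and select an edge unless its ends are already joined by at most $2\sigma-1$ selected edges. The result has girth above $2\sigma$, and hence at most $N^{1+1/\sigma}+N$ edges. □

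The second tool is the construction of Thorup and Zwick [18], in the form we need.

**Lemma 4.2** *Let $\Gamma$ be a graph on $N\le2k$ nodes with nonnegative edge weights and distances $d$. We can compute sets $\mathrm{Bun}(y)$ of size at most $\log^4k$, and a subgraph with at most $N\log^4k$ edges, so that:*

*(a) the subgraph contains a shortest $yz$-path whenever $z\in\mathrm{Bun}(y)$;*

*(b) for every $y$ and $\rho\ge0$ we can find $z$ with $d(y,z)=O(\rho\log k/\log\log k)$ such that $z\in\mathrm{Bun}(y')$ whenever $d(y,y')\le\rho$.*

**Proof:** Treat each component separately. Let $A_0$ be its node set and let $q=\lceil\log^3k\rceil$. If $|A_i|<q$, set $A_{i+1}=\emptyset$. Otherwise let $A_{i+1}\subseteq A_i$ be a greedy hitting set that contains, for every node, one of its $q$ nearest members of $A_i$. Then $|A_{i+1}|\le|A_i|(1+\ln2k)/q\le|A_i|/\log k$. So there are $O(\log k/\log\log k)$ nonempty sets $A_i$. Define
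$$\mathrm{Bun}(y)=\bigcup_i\{z\in A_i:\ d(y,z)<d(y,A_{i+1})\}.$$
Each $i$ contributes fewer than $q$ nodes.

For fixed $i$ and $z\in A_i$, the set of nodes $y$ that satisfy the inequality is closed under moving toward $z$ on a shortest path. Take a shortest path tree on each of these sets. This gives (a) and the bound on the number of edges.

For (b), take the least $i$ with $d(y,A_{i+1})>d(y,A_i)+2\rho$, and let $z\in A_i$ be nearest to $y$. Then $d(y,z)\le2i\rho$, and $d(y',z)\le d(y,A_i)+\rho<d(y,A_{i+1})-\rho\le d(y',A_{i+1})$. □

### 4.2 A sequence of hubs

Let $g_0=g_1=\lceil6\log\log k\rceil$. For $i\ge1$, as long as $g_i\ge\varepsilon^{-4}$, put $g_{i+1}=\lceil g_i^{3/4}\rceil$. Let $g_I$ be the last term. Since $k$ is large, $I\ge2$ and $g_{i+1}\le g_i/2$ for $1\le i<I$. Hence
$$\sum_{i<I}g_i^{-1/4}=O(\varepsilon). \tag{2}$$

For $1\le i\le I$ and every multiple $J\in[0,\log k]$ of $g_i$, construct $h_{J,2g_{i-1}}$ by Lemma 3.4. For a fixed $i$ there are $O((\log k)/g_i)$ such maps, and each scale lies in $O(g_{i-1})$ of their ranges. By Lemma 3.1(b), they cost
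$$O\big(\sqrt{g_{i-1}}/g_i+g_{i-1}2^{-\sqrt{g_{i-1}}}\big)B\log k=O(g_{i-1}^{-1/4})B\log k .$$
By (2), all the maps together cost $O(\varepsilon B\log k)$.

For a terminal $s$ of level $\lambda$, write $h_i(s)=h_{J,2g_{i-1}}(s)$, where $J=g_i\lfloor\lambda/g_i\rfloor$. We connect $s$ to $h_1(s),\dots,h_I(s)$ in turn.

**Lemma 4.3** *At additional cost $O(B)$ we can ensure that $\ell_H(s,h_1(s))=O(\varepsilon\log k)L_s$ for every terminal $s$.*

**Proof:** Let $g=g_1$ and $h^q=h_{qg,2g}$. Let $\kappa=O(\sqrt g)$ be such that the links of these maps have length at most $\kappa L_s$. Fix $p$, and let $C$ be the set of terminals whose level $\lambda$ has $\lfloor\lambda/g\rfloor=p$. On $C$ we have $h_1=h^p$.

For $q<p$ and $s\in C$, let $f_q(s)$ be the first terminal of $C$ with the same $h^q$-value as $s$. Build a graph $\Gamma$ on $h^p(C)$ that has, for each such $q$ and $s$, an edge of weight $4\kappa L_s$ between $h^p(s)$ and $h^p(f_q(s))$. This edge stands for the walk of four links
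$$h^p(s),\quad s,\quad h^q(s),\quad f_q(s),\quad h^p(f_q(s)),$$
whose residual cost is at most $24\theta_{(p-2)g}$.

Apply Lemma 4.2 to $\Gamma$, and buy the walks of the edges in the resulting subgraph. The *tag* of $s$ is the node $z$ that part (b) gives for $y=h^p(s)$ and $\rho=4\kappa L_s$. Tags have two properties.

1. The tag of $s$ is within distance $O(\kappa(\log k)/g)L_s$ of $h^p(s)$ in $H$.
2. For each $q<p$, the tag of $s$ lies in $\mathrm{Bun}(h^p(f_q(s)))$. So the terminals of $C$ with a given $h^q$-value have at most $\log^4k$ tags.

For each $q<p$, and each combination of an $h^q$-value and a tag that occurs in $C$, take the first terminal $s'\in C$ with this combination. Buy its links to $h^q(s')$ and to $h^{q+1}(s')$.

Start at $s=h^0(s)$ and follow these links, always using the tag of $s$. Each terminal used is no later in the order than the previous one. After length at most $2p\kappa L_s$ we reach $h^p(s')$ for some $s'$ that has the same tag as $s$ and has $L_{s'}\le L_s$. By property 1, we can continue through the tag to $h^p(s)$. The total length is $O((\log k)/\sqrt g)L_s=O(\varepsilon\log k)L_s$.

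The cost for $C$ is
$$O(\log^4k)\sum_{q\le p}n_{qg}\theta_{(q-1)g}=O(2^{-g}B\log^5k)=O(B/\log k).$$
There are $O(\log k)$ values of $p$. □

**Lemma 4.4** *At additional cost $O(\varepsilon B\log k)$ we can ensure that $\ell_H(s,h_I(s))=O(\varepsilon\log k)L_s$ for every terminal $s$.*

**Proof:** Fix $2\le i\le I$ and a level $\lambda$, and let $g=g_{i-1}$. On this level, $h_{i-1}$ and $h_i$ use scales $J,J'\in(\lambda-g,\lambda]$, so together they have at most $n_J+n_{J'}$ hubs.

For each terminal $s$ of this level, put an edge with label $L_s$ between $h_{i-1}(s)$ and $h_i(s)$. It stands for two links, of total residual cost at most $12\theta_{\lambda-2g}$ and of length $O(\sqrt{g_{i-2}})L_s=O(g^{2/3})L_s$.

Apply Lemma 4.1 with $\gamma=g/2$ and buy the selected walks. The two hubs of $s$ are then within distance $O(g^{-1/3}\log k)L_s$ in $H$. The cost is $O(2^{-g/2})(\theta_Jn_J+\theta_{J'}n_{J'})$. Each scale serves as $J$ or $J'$ for $O(g)$ levels, so all levels together cost $O(g2^{-g/2})B\log k$. Sum over $i$ using (2), and combine with Lemma 4.3. □

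Write $h=h_I$, and let $M_\lambda$ be the number of values of $h$ on level $\lambda$. Since $g_I<\varepsilon^{-4}$ and $g_{I-1}\le\varepsilon^{-6}$, the link from $s$ to $h(s)$ has length $O(\varepsilon^{-3})L_s$ and residual cost at most $6r_s$, and
$$\sum_\lambda\theta_\lambda M_\lambda=O(2^{\varepsilon^{-4}}B\log k). \tag{3}$$

## 5 Connecting the pairs

Call pair $i$ *done* if $\ell_H(s_i,t_i)=O(\varepsilon\log k)L_i$. For a set $X$ of pairs, let $r(X)=\sum_{i\in X}r_i$. We use the parameters
$$K=2^{5\varepsilon^{-4}},\quad A=K2^{1/\varepsilon}/\varepsilon,\quad a=A/\varepsilon,\quad N=4A2^a,\quad b=aNA/\varepsilon,\quad\tau=6A2^{a+b}.$$
We have $\log\log\log\tau=O(\varepsilon^{-4})=o(\log\log\log\log k)$. So for large $k$,
$$a,\,b,\,N\le\tau\le\sqrt{\log k}\le\min\{m,\varepsilon\log k\}. \tag{4}$$

### 5.1 The core

**Lemma 5.1** *At cost $O(\varepsilon B\log k)$ we can select a set of pairs, the* core, *of weight at most $KB\log k$, such that all pairs are done once the core pairs are done.*

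**Proof:** Let $D=2^{3\varepsilon^{-4}}$. Fix a level $\lambda$ and let $M=M_\lambda$. View each pair $i$ of this level as an edge $h(s_i)h(t_i)$. Delete loops, and keep only the first of any parallel edges. Each hub marks its first $D$ edges, or all of them if it has fewer. The core consists of the marked pairs of all levels. Its weight bound follows from (3).

Call a hub *crowded* if its degree exceeds $D$. We find a set $Z$ of at most $(2+\ln D)M/D$ hubs such that every crowded hub $y$ is in $Z$ or has marked an edge into $Z$. If crowded hubs exist, then $M>D$. Each greedy choice of a hub serves at least a $D/M$ fraction of the unserved crowded hubs. After $\lceil(M/D)\ln D\rceil$ choices at most $M/D$ remain, and we add them to $Z$. Let $z(y)\in Z$ be $y$ itself, or the other end of its marked edge into $Z$.

An unmarked edge $e=yy'$ has two crowded ends, and the edges that they marked precede $e$. So $z(y)$ and $z(y')$ are joined by a walk made of at most three direct paths and six links. This walk has length $O(\varepsilon^{-3})L_e$ and residual cost $O(\theta_\lambda)$. Regard it as an edge on $Z$ with label $L_e$. Apply Lemma 4.1 with $\gamma=\varepsilon^{-4}$, and buy the selected walks. Then $\ell_H(z(y),z(y'))=O(\varepsilon\log k)L_e$. By (3), the cost over all levels is
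$$O\big(2^{2\varepsilon^{-4}}(\ln D)/D\big)B\log k=O(\varepsilon B\log k).$$

Suppose that the core pairs are done. By Lemma 4.4, the ends of each marked edge $e$ are within distance $O(\varepsilon\log k)L_e$ in $H$. By the previous paragraph, so are the ends of each unmarked edge. One more use of Lemma 4.4 shows that every pair is done. □

### 5.2 Gadgets

Core terminals that are large can be gathered in clusters. For the others, we must find a small subgraph that connects pairs of many levels at once. Enumerating the sets of $\tau$ pairs would take superpolynomial time, so we search a restricted family.

**Definition 5.1** *A* gadget *has two ends $p,q$, possibly equal, a length, a price, and a set of served pairs.*

- *Every $pq$-path is a gadget of depth 0. It has its usual length, its price is the cost of its inner nodes, and it serves no pair.*
- *Five gadgets with ends $(p,u),(u,v),(v,q),(y,u),(v,z)$ that serve disjoint sets form a gadget with ends $p,q$, whose depth is one more than their largest depth. Its length is the sum of the first three lengths. Its price is the sum of the five prices plus $c(\{u,v,y,z\}\setminus\{p,q\})$. It serves the pairs served by its parts. If $\{y,z\}$ is a further pair $i$, and the lengths of the parts $(y,u),(u,v),(v,z)$ sum to at most $\tau L_i$, then it may serve $i$ as well.*

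*The* total price *is the price plus $c(\{p,q\})$.*

By induction, the union of the paths of a gadget costs at most its total price. It contains a $pq$-walk of the gadget's length, and it connects each served pair $i$ within length $\tau L_i$.

**Lemma 5.2** *Suppose that a gadget of depth at most $2\tau$ and price at most $B$ serves a nonempty set $X$ of at most $\tau$ pairs from a given list, at total price at most $r(X)/A$. Then we can find such a gadget in polynomial time.*

**Proof:** Color the listed pairs with $\tau$ colors, using a family of colorings as in Lemma 3.2. Consider gadgets whose served pairs have distinct colors. For each choice of ends, color set, price and served weight, store a gadget of least length. Replacing a part by a shorter one with the same index keeps a composition valid. So $2\tau$ rounds of composition suffice. The time is $2^{O(\tau)}$ times a polynomial, which is polynomial by (4). □

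**Lemma 5.3** *Let $T$ be a tree, and let $X$ be a set of pairs whose paths $R_i$ in $T$ satisfy $\ell(R_i)\le\tau L_i$. Suppose that the paths of pairs of equal level are node-disjoint. Then for any $p,q\in T$ there is a gadget with ends $p,q$, length $\ell_T(p,q)$, price at most $c(T-\{p,q\})$ and depth at most $2|X|$ that serves a subset of $X$ of weight at least $r(X)/6$.*

**Proof:** We build the gadget recursively. Write $T[u,v]$ for the $uv$-path of $T$. If $X=\emptyset$, take $T[p,q]$. Otherwise choose a heaviest pair $i\in X$.

*Case 1: $R_i$ meets $T[p,q]$.* Let $T[u,v]$ be their intersection, with $u$ nearer to $p$. Name the terminals of $i$ as $y,z$ so that $R_i$ visits $y,u,v,z$ in this order. We will serve $i$.

*Case 2: $R_i$ misses $T[p,q]$.* Let $y=s_i$, and let $u=v=z$ be the node where the path from $y$ to $p$ enters $T[p,q]$.

In both cases, remove from $X$ all pairs whose paths contain $u$ or $v$. Each component of $T-\{u,v\}$ meets at most one of the five paths $T[p,u],T[u,v],T[v,q],T[y,u],T[v,z]$. Add the component to that path, or to $T[u,v]$ if it meets none. This gives five subtrees that overlap only in $u$ and $v$, and each remaining pair lies in one of them. Recurse on the subtrees and compose the results. The lengths are those of the tree paths, and each node outside $\{p,q\}$ is charged at most once.

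In Case 2, pair $i$ survives in the subtree with ends $y,u$. We choose it again there, and Case 1 applies. So each served pair $i$ accounts for at most two compositions, and for removals at no more than three nodes. The pairs removed at one node have distinct levels and weights at most $r_i$, so they weigh less than $2r_i$ in total. Every pair is eventually removed, and the lemma follows. □

### 5.3 The algorithm for the core and its analysis

**Step 1.** Split the levels into *short blocks* $[J,J+a)$. For each block, let $U$ be the set of terminals of its core pairs, with $w(s)=r_s$, $w_0=\theta_J$ and $F=\theta_{J+a}$. While $U\ne\emptyset$ and Lemma 3.2 returns a cluster of density at most $1/A$, buy it and remove its set $X$ from $U$. These terminals are now *covered*.

If both terminals of pair $i$ are covered, then the roots of their clusters are joined, through the direct path, by a walk of length at most $25L_i$ and residual cost at most $F$. Regard it as an edge with label $L_i$ on the roots of this block. Apply Lemma 4.1 with $\gamma=1/\varepsilon$, and buy the selected walks. All these pairs are now done. The other core pairs are *open*.

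**Step 2.** Split the levels into *long blocks* of $b$ consecutive levels. For each block, while Lemma 5.2 finds a gadget on its open pairs, buy it. The served pairs are done by (4), and they cease to be open.

**Step 3.** If the open pairs weigh at most $56\varepsilon B\log k$, buy their direct paths. Otherwise output the distribution on the open pairs that is proportional to their weights.

The costs and fees of the clusters in Step 1 sum to at most $2KB(\log k)/A$. The selected walks cost at most $2^{1/\varepsilon+1}$ times as much. Step 2 costs at most $KB(\log k)/A$. So the three steps cost $O(\varepsilon B\log k)$. It remains to prove that a distribution output in Step 3 is a certificate.

Call a core terminal *large* if it is $F$-large for the fee $F$ of its short block. After Step 1, every bush on the uncovered terminals of a short block has density above $1/(2A)$. This has two consequences for each short block.

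**(C1)** The uncovered large terminals weigh at most $8AB$. This follows from Lemma 3.3, since $F/(mw_0)=2^a/m\le1/(4A)$.

**(C2)** No subgraph of $H^*$ of cost below $F$ joins $N$ uncovered terminals $s$ to a common node within lengths $12L_s$. Otherwise, as $N\le m$, a shortest path tree in it would be a bush of density below $2F/(Nw_0)=1/(2A)$.

**Lemma 5.4** *After Step 2, in each long block, the open good pairs that have an uncovered terminal which is not large weigh at most $6aNAB$.*

**Proof:** Suppose that they weigh more. Among them choose a set $Y$ with $r(Y)>6NAB$ whose levels are congruent modulo $a$. For $i\in Y$, let $s_i$ be an uncovered terminal that is not large, let $F_i$ be its fee, and let $P_i$ be a shortest $s_it_i$-path in $H^*$. Then
$$\ell(P_i)\le L_i,\qquad c(P_i)\ge r_i,\qquad c(\mathrm{Ball}(s_i,6L_i))<F_i\le2^ar_i. \tag{5}$$

*Selecting pairs.* Scan $Y$ by increasing level, and within a level by non-decreasing $L$. A *piece* is a connected component of the union of the paths of the pairs accepted so far. Its *head* is its most recently accepted pair. Accept $i$ unless $P_i$ meets a piece whose head has the same level as $i$.

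We claim that a piece with head $j$ lies in $\mathrm{Ball}(s_j,2L_j)$, and that all its pairs have bounds at most $L_j$. Suppose that $i$ is accepted and $P_i$ meets a piece with head $j$. Then $j$ has a lower level, so $c(P_i)\ge r_i\ge2^ar_j$. By (5), $P_i$ is not contained in $\mathrm{Ball}(s_j,6L_j)$, and hence $L_i>4L_j$. So every node of that piece is within distance $L_i$ of $P_i$ in $H^*$. The claim follows by induction.

A piece whose head has the current level is not changed again during that level. Hence the pieces created by two accepted pairs of equal level are disjoint.

*The accepted weight.* Charge each accepted pair to itself, and each rejected pair to a head that caused its rejection. If $i$ is charged to $j$, then they have the same level and $\ell_{H^*}(s_i,s_j)\le L_i+2L_j\le3L_i$. Let $i'$ have the largest bound among the pairs charged to $j$. The shortest paths from all their terminals $s_i$ to $s_j$ lie in $\mathrm{Ball}(s_{i'},6L_{i'})$. By (5) and (C2), fewer than $N$ pairs are charged to $j$.

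So the accepted pairs weigh more than $6AB$. The final pieces are disjoint subgraphs of $H^*$, and therefore the accepted pairs of some piece $Z$ weigh at least $6A\,c(Z)$. If $J$ is the lowest level of the long block, then $c(Z)<2^{a+b}\theta_J$ by the claim and (5). Any $\tau$ pairs of the block weigh at least $6A2^{a+b}\theta_J$. Hence some nonempty set $X$ of at most $\tau$ accepted pairs of $Z$ has $r(X)\ge6A\,c(Z)$.

*Obtaining a gadget.* Insert the edges of the paths $P_i$, $i\in X$, in order of acceptance, skipping those that close a cycle. Let $R_i$ be the path of pair $i$ in the resulting forest. It exists as soon as $P_i$ has been processed, so it lies in the piece created by $i$. Thus the paths $R_i$ of equal level are disjoint. Also, $R_i$ uses edges of at most $\tau$ paths, each of length at most $L_i$, so $\ell(R_i)\le\tau L_i$.

Some tree $T$ of this forest contains pairs of $X$ of weight at least $6A\,c(T)$. By Lemma 5.3, there is a gadget of depth at most $2\tau$ and total price at most $c(T)\le B$ that serves open pairs of weight at least $A\,c(T)$. This contradicts the termination of Step 2. □

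### 5.4 Proof of Theorem 2.1

By (4), there are at most $2(\log k)/a$ short blocks and at most $2(\log k)/b$ long blocks. Every open pair has an uncovered terminal. So by (C1) and Lemma 5.4, for every $H^*$ the open good pairs weigh at most
$$8AB\cdot\frac{2\log k}{a}+6aNAB\cdot\frac{2\log k}{b}=28\varepsilon B\log k .$$
Hence a distribution output in Step 3 is a certificate.

If no certificate is found, then all core pairs are done, and by Lemma 5.1 so are all pairs. Lemma 3.1 spends at most $(\ln\mu+1)B$. All other purchases total $O(B+\varepsilon B\log k)=O(\varepsilon B\log k)$. Every step is deterministic and runs in polynomial time. This proves Theorem 2.1, and with it Theorems 1.2 and 1.3. □

## 6 Open problems

1. How small can the lower order term be? Does MBB with node costs admit ratio $\ln k+O(1)$?
2. What is the leading constant in the integrality gap of the flow LP with node costs?
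3. The number of pairs can be quadratic in the number of their distinct ends. Does Theorem 1.2 hold with $k$ replaced by the latter number?
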